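# Better-than-KL PAC-Bayes Bounds with Optimal Fast Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(\theta,X_1),\dots,f(\theta,X_n)$ be bounded losses on independent data, with $\theta$ drawn from a data-dependent posterior. Kuzborskij et al. (2024) showed that, at the rate $1/\sqrt n$, PAC-Bayes bounds on their mean can be improved by replacing the KL divergence with the ZCP divergence. They asked whether the gain survives at fast rates, and whether a PAC-Bayes bound can be shown to be optimal.

We address both questions with one time-uniform, fully empirical inequality. It gives each parameter its own confidence radius, at a level set by the density of a *tilted* posterior. It is numerically smaller than the Hoeffding-type ZCP bound for every posterior, and it can beat that bound and the KL-based Bernstein bounds simultaneously by a power of $n$. We prove matching lower bounds, instance by instance, against monotone bounds that depend on the posterior law of the density ratio and the losses. For interpolating posteriors we obtain an exactly optimal bound, whose complexity is the Rényi divergence of order $n/(n+1)$.

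## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. elements of $\mathcal X$ and let $f:\Theta\times\mathcal X\to[0,1]$ be measurable. After seeing $n$ observations, a learner picks a posterior $P$ on $\Theta$. We want to bound

$$\int\Delta_n\,dP,\qquad \Delta_n(\theta)=\hat\mu_\theta-\mu_\theta,\qquad \hat\mu_\theta=\frac1n\sum_{i=1}^nf(\theta,X_i),\qquad \mu_\theta=\mathbb Ef(\theta,X_1).$$

The opposite deviation follows by replacing $f$ with $1-f$.

Fix a data-free prior $P_0$ and write $g=dP/dP_0$. Classical bounds, going back to McAllester (1998), have order $\sqrt{(D_{\rm KL}(P,P_0)+\ln(n/\delta))/n}$. Building on Zhang et al. (2022), Kuzborskij et al. (2024) used

$$D_{\rm ZCP}(P,P_0;c)=\int|g-1|\sqrt{\ln(1+c^2|g-1|^2)}\,dP_0,$$

which is $\tilde O(\sqrt{D_{\rm KL}D_{\rm TV}}+D_{\rm TV})$. Their main theorem states that, with probability at least $1-2\delta$, for all $n$ and $P$,

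$$\int\Delta_n\,dP\le\frac{\sqrt2\,D_{\rm ZCP}(P,P_0;\sqrt{2n}/\delta)+2+\sqrt{\ln(2\sqrt n/\delta)}}{\sqrt n}.\tag{1}$$

This bound does not benefit from small variance. Their second theorem does, but it involves an additional Rényi divergence. They left open whether the resulting loss can be avoided, and whether any optimality can be established.

**Our contributions.** Let $R_\theta(x)$ be the empirical-likelihood confidence radius of a single parameter at level $e^{-x}$. Our main result (Theorem 5) implies

$$\int\Delta_n\,dP\le\int\big(R_\theta(\ell_\theta)+R_\theta(1)\big)\,dP,\qquad \ell_\theta\approx\ln_+\frac{g(\theta)R_\theta(1)}{\delta\int R_{\theta'}(1)\,dP(\theta')},$$

where $\approx$ hides additive constants and iterated logarithms. We establish the following.

1. The result improves (1) for every $n$, $\delta$ and $P$ (Corollary 6).
2. It gives a finite-sample empirical Bernstein inequality that keeps the full ZCP gain (Corollary 7). Substituting $D_{\rm KL}D_{\rm TV}$ into the usual Bernstein inequality cannot achieve this (Proposition 4).
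3. This Bernstein inequality is optimal up to a factor 56, jointly in $n$, $\delta$, the densities and the variances (Theorem 8). The unrelaxed inequality has optimal leading constant (Theorem 9).
4. For interpolating posteriors, $D_{n/(n+1)}$ can replace $D_{\rm KL}$ at no cost, and the result is exactly optimal when $g\ge1$ on the support (Theorem 10).

Section 5.2 specifies the competitors and instances covered by the lower bounds.

## 2 Additional related work

**PAC-Bayes.** KL-based fast rates are due to Maurer (2004), Catoni (2007) and Tolstikhin and Seldin (2013), among others. Jang et al. (2023) unify several such results through the optimal log-wealth. Foong et al. (2021) study the limits of the standard KL-based proof. Our lower bounds do not restrict the divergence or the proof technique. Their construction extends the use of independently erring hypotheses to show tightness of the Occam bound (Langford, 2005).

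**Other divergences and change of measure.** Root-logarithmic complexities also appear in Negrea et al. (2021) and Chu and Raginsky (2023). Liu, Fan and Gündüz (2026) sharpen change-of-measure inequalities for many $f$-divergences. These complexities do not involve the sample variances of individual parameters.

Evaluating a confidence bound at the level $\ln(g(\theta)/\delta)$ is an idea of Blanchard and Fleuret (2007) and Catoni (2007); see also Hellström and Durisi (2020). Those single-draw results concern a posterior rule fixed in advance. For posterior averages the level has to be tilted, as the remark after Theorem 8 shows. Our change of measure descends from the Fenchel–Young argument of Kuzborskij et al. (2024).

**Concentration from coin-betting.** We use the duality of Honda and Takemura (2010), an iterated-logarithm mixture as in Koolen and van Erven (2015) and Orabona and Jun (2024), and a recent inequality of Ming et al. (2026). For a single parameter, Van Parys et al. (2021) showed that the radius $R_\theta$ is optimal in a large-deviation sense.

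## 3 Definitions and preliminaries

Throughout, $\delta\in(0,1)$, posteriors satisfy $P\ll P_0$, and $C$ is a universal constant that may change between occurrences. We write $\ln_+=\max\{\ln,0\}$ and

$$D_{\rm KL}=\int\ln g\,dP,\qquad D_{\rm TV}=\int(g-1)_+\,dP_0,\qquad D_\alpha=\frac1{\alpha-1}\ln\int g^\alpha\,dP_0 .$$

The mean of a distribution $\nu$ on $[0,1]$ is $m(\nu)$. The empirical distribution of $(f(\theta,X_i))_{i\le n}$ is $\hat\nu_\theta$, and its variance is $\hat\sigma_\theta^2$.

Let $\phi(x)=e^x/x^2$ for $x\ge3$ and $\phi(x)=0$ otherwise. Set $\Lambda(y)=\min\{x\ge3:\phi(x)\ge y\}$. Then $\Lambda(y)=\ln y+2\ln\ln y+o(1)$ as $y\to\infty$. Since $x^2\le2.2\,e^{x/2}$ for $x\ge0$,

$$\Lambda(y)\le\max\{3,\,2\ln(2.2y)\}.\tag{2}$$

### 3.1 Coin-betting and Ville's inequality

Let $E_i(\theta)=f(\theta,X_i)/\mu_\theta$, with $E_i(\theta)=1$ if $\mu_\theta=0$. By Fubini's theorem, almost surely all losses vanish at $P_0$-almost every $\theta$ with $\mu_\theta=0$. We discard the exceptional null sets. The wealth of a constant bet and the optimal log-wealth are

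$$W_n(\theta,\beta)=\prod_{i=1}^n\big(1-\beta+\beta E_i(\theta)\big),\qquad \psi_n(\theta)=\max_{\beta\in[0,1]}\ln W_n(\theta,\beta).$$

We use two known inequalities.

- **Ville (1939).** A nonnegative martingale with $M_0=1$ satisfies $\mathbb P\{\sup_nM_n\ge1/\delta\}\le\delta$.
- **Ming et al. (2026, Theorem 3.3).** If $E_1,\dots,E_n$ are independent and nonnegative with means at most 1, then $\mathbb P\{\max_{\beta\in[0,1]}\prod_i(1-\beta+\beta E_i)\ge t\}\le1/t$ for all $t>0$.

Our upper bounds come in two versions:

$$h_n=\frac{\ln^2(4en)}{\delta}\ \ \text{(simultaneously for all $n$)},\qquad h_n=\frac1{3\delta}\ \ \text{(for one fixed $n$)}.\tag{3}$$

**Lemma 1.** *In either version, $\int\phi(\psi_n)\,dP_0\le h_n$ with probability at least $1-\delta$.*

The proof is in Section 7.

## 4 The tilted complexity

For a distribution $\nu$ on $[0,1]$ and $x\ge0$, define

$$R_\nu(x)=\sup\{m(\nu)-m(\rho):\ nD_{\rm KL}(\nu,\rho)\le x\},\qquad R_\theta=R_{\hat\nu_\theta},$$

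where $\rho$ ranges over distributions on $[0,1]$. Write $y_i=f(\theta,X_i)$. Mass that $\rho$ places outside $\{y_1,\dots,y_n\}$ is best moved to 0, so the log-sum inequality gives

$$R_\theta(x)=\hat\mu_\theta-\min\Big\{\sum_ip_iy_i:\ p_i>0,\ \sum_ip_i\le1,\ \sum_i\ln(np_i)\ge-x\Big\}.\tag{4}$$

Thus the radius is measurable and is computed by a convex program. The statements of this section are proved in Appendix B.

**Lemma 2.** *The function $R_\nu$ is nondecreasing and concave, with $R_\nu(0)=0$. If $\nu$ has variance $\sigma^2$, then*

$$R_\nu(x)\le\min\Big\{1,\ \sqrt{\frac x{2n}},\ \sigma\sqrt{\frac{2x}n}+\frac xn\Big\}.$$

*Moreover, $\Delta_n(\theta)\le R_\theta(\psi_n(\theta))$.*

Given a weight $\tau_\theta\ge0$, put

$$\bar\tau=\int\tau_\theta\,dP,\qquad g^\tau=\frac{g\tau}{\bar\tau},\qquad \ell_\theta=\Lambda\big(h_ng^\tau(\theta)\big),$$

with $g^\tau=g$ if $\bar\tau=0$. Here $g^\tau$ is the density of the posterior tilted by $\tau$. We use two complexities, each with its own weight:

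$$\begin{aligned}
\mathcal C_n(P)&=\bar\tau+\int R_\theta(\ell_\theta)\,dP,&&\tau_\theta=R_\theta(1),\\
\mathcal B_n(P)&=\bar\tau+\int\min\Big\{1,\ \hat\sigma_\theta\sqrt{\frac{2\ell_\theta}n}+\frac{\ell_\theta}n\Big\}\,dP,\qquad&&\tau_\theta=\hat\sigma_\theta\sqrt{\frac2n}+\frac1n.
\end{aligned}$$

**Proposition 3.** *Let $L=\ln(2n/\delta)$ and $V_+=\int\hat\sigma_\theta^2\,(g-1)_+\,dP_0$. Then*

$$\mathcal B_n(P)\le C\bigg(\sqrt{\frac{V_+D_{\rm KL}}n}+\min\Big\{\frac{D_{\rm KL}}n,D_{\rm TV}\Big\}+\sqrt{\frac Ln}\int\hat\sigma_\theta\,dP+\frac Ln\bigg).$$

Since $V_+\le\int\hat\sigma_\theta^2\,dP$, this is never of larger order than the KL-based empirical Bernstein bound of Jang et al. (2023). Since $V_+\le D_{\rm TV}/4$, it is also $O(\sqrt{(D_{\rm KL}D_{\rm TV}+L)/n})$ when $L\le n$.

### 4.1 Advantage over the KL and ZCP divergences

Fix $\delta$ and suppose $\hat\sigma_\theta\equiv n^{-1/4}$. Let $g=e^{\sqrt n}$ with posterior probability $n^{-1/4}$, and $g=1$ with the remaining posterior probability. Then $D_{\rm KL}=n^{1/4}$, and the bounds have the following orders.

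| Bound | Order |
|---|---|
| ZCP bound (1) | at least $n^{-1/2}$ |
| KL-based empirical Bernstein | $n^{-5/8}$ |
| $\mathcal B_n$, fixed $n$ | $n^{-3/4}$ |
| $\mathcal B_n$, time-uniform | $n^{-3/4}\sqrt{\ln\ln n}$ |

### 4.2 Why changing the divergence is not enough

The fast-rate bounds of Kuzborskij et al. (2024) keep the usual shapes and replace the KL term by a quantity $\mathrm{Comp}_n(\alpha)$. Their proof takes $\alpha>1$, and they choose $\alpha=1+1/\ln n$. By its definition,

$$\mathrm{Comp}_n(\alpha)\ge2+\sqrt{t/2}\;D_{\rm ZCP}\big(P,P_0;\sqrt2\,n^{2.5}/\delta\big),\qquad t=D_\alpha+\frac{\alpha\ln n}{\alpha-1}.\tag{5}$$

For a fixed posterior and $n\to\infty$, they obtain a complexity with leading term $D_{\rm KL}\sqrt{D_{\rm TV}}$, and ask about improving it to $D_{\rm KL}D_{\rm TV}$.

**Proposition 4.** *Let $n\ge2$.*

*(a) If $\alpha\ge1+1/n$, then $\mathrm{Comp}_n(\alpha)\ge D_{\rm KL}/2$ for every posterior.*

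*(b) There are a learning problem and a posterior such that, with probability at least $0.99$,*

$$\hat\mu_\theta=1\ \ P\text{-a.s.},\qquad D_{\rm KL}=n^{1/3}\ln2,\qquad D_{\rm KL}\sqrt{D_{\rm TV}}\le1,\qquad \int\Delta_n\,dP\ge\frac{n^{1/3}}{3n}.$$

In (b) the sample variance is zero, and the Bernoulli divergence satisfies $\mathrm{kl}(1,m)\ge1-m$. So a Bernstein or little-kl inequality of the usual shape needs complexity $\Omega(D_{\rm KL})$ here. Neither $D_{\rm KL}D_{\rm TV}$ nor $D_{\rm KL}\sqrt{D_{\rm TV}}$ works at finite $n$, even with polylogarithmic factors.

## 5 Main results

**Theorem 5 (Tilted PAC-Bayes inequality).** *Fix $P_0$ and either version of (3). With probability at least $1-\delta$, simultaneously for all posteriors $P$ and all $s>0$,*

$$\int\Delta_n\,dP\le s+\int R_\theta\bigg(\Lambda\Big(\frac{h_n\,g(\theta)R_\theta(1)}s\Big)\bigg)\,dP.\tag{6}$$

*In particular, $\int\Delta_n\,dP\le\mathcal C_n(P)$.*

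The proof, in Section 7, uses only that the observations are independent and share the means $\mu_\theta$.

### 5.1 Improving known bounds

The following corollaries hold on the event of Theorem 5, so taking their minimum needs no union bound.

**Corollary 6 (Hoeffding-type inequality).** *For all $P$,*

$$\int\Delta_n\,dP\le\frac{1+\int\sqrt{\Lambda(h_ng)}\,dP}{\sqrt{2n}}.$$

*In the time-uniform version with failure probability $2\delta<1$, the right-hand side is at most*

$$\frac{\frac1{\sqrt2}D_{\rm ZCP}(P,P_0;\sqrt{2n}/\delta)+1.7+\sqrt{\ln(2\sqrt n/\delta)}}{\sqrt n}.$$

So even after these relaxations, the coefficient of the divergence in (1) is halved. The proof is in Appendix B.

**Corollary 7 (Empirical Bernstein and little-kl inequalities).** *Let $\mathrm{kl}^{-1}(p,r)=\min\{m\in[0,p]:\mathrm{kl}(p,m)\le r\}$. For all $P$,*

$$\int\Delta_n\,dP\le\mathcal B_n(P),\qquad \int\mu_\theta\,dP\ge\int\mathrm{kl}^{-1}\Big(\hat\mu_\theta,\frac{\Lambda(h_n\sqrt n\,g)}n\Big)dP-\frac1n.$$

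*Proof.* Apply (6) and Lemma 2 with $s=\bar\tau$ and $s=1/n$, respectively. For the second claim, data processing gives $\mathrm{kl}(m(\nu),m(\rho))\le D_{\rm KL}(\nu,\rho)$. ∎

### 5.2 Optimality

Fix $n$ and $\delta$. The *profile* of a posterior on a sample is the law of $(g(\theta),\hat\nu_\theta)$ under $\theta\sim P$. A function $B$ of the profile is a *valid bound* if

$$\mathbb P\Big\{\int\Delta_n\,dP>B(\text{profile})\Big\}\le\delta$$

for every learning problem, prior and data-dependent posterior. This class contains all bounds built from $f$-divergences, Rényi divergences and posterior averages of sample means or variances.

A *finite profile* $\Pi$ gives mass $w_j>0$ to $(g_j,\nu_j)$ for $j\le J$, where each $\nu_j$ is an empirical distribution of $n$ points. Put $q_j=w_j/g_j$. Then $q(\Pi)=\sum_jq_j$ is the prior mass of the posterior's support. Below, $\mathcal B_n$ and $\mathcal C_n$ are the fixed-$n$ versions, viewed as functions of the profile. Proofs are in Appendix A.

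**Variance-based bounds.** A *variance bound* is a valid bound that is a function of the law of $(g,\hat\sigma)$ and does not decrease when $\hat\sigma$ increases pointwise within $[0,1/2]$. Examples are (1) and the usual empirical Bernstein bounds.

**Theorem 8.** *Let $\delta\le1/20$ and let $\Pi=(w_j,g_j,\sigma_j)_{j\le J}$ satisfy $q(\Pi)\le1/4$.*

*(a) For every $n$, every variance bound satisfies $B(\Pi)\ge\mathcal B_n(\Pi)/56$.*

*(b) Suppose $\bar\sigma=\sum_jw_j\sigma_j>0$, and set*

$$S=\sum_jw_j\sigma_j\sqrt{2\ln\frac1\delta+2\ln_+\frac{g_j\sigma_j}{\bar\sigma}}.$$

*Then $\lim_n\sqrt n\,\mathcal B_n(\Pi)\le S+C\bar\sigma$, whereas every sequence of variance bounds satisfies $\liminf_n\sqrt n\,B_n(\Pi)\ge S-C\bar\sigma$.*

**Remark (the tilt is necessary).** Fix $\delta\le1/20$ and take $g_1=g_2=4$, $w_1=n^{-1/4}$, $\sigma_1=1/2$ and $\sigma_2=0$. By (a), every variance bound is $\Omega(n^{-3/4}\sqrt{\ln n})$. Replacing $g^\tau$ by $g$ in $\mathcal B_n$ would give $O(n^{-3/4})$, so no constant multiple of the untilted formula is valid.

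**General bounds.** A bound certifies that $\int\mu_\theta\,dP\ge\int\hat\mu_\theta\,dP-B$. Call $B$ *monotone* if this certified value does not decrease when $g$ is kept fixed and each $\hat\nu_\theta$ is replaced by a stochastically larger distribution. Both (1) and Maurer's bound are monotone.

**Theorem 9.** *Let $B$ be valid and $\Pi$ finite. Assume one of the following:*

1. *$B$ is monotone and $a=\ln(n+1)$;*
2. *$B$ is monotone, each $\nu_j$ is supported on $\{0,1\}$, and $a=\ln2$;*
3. *$B$ is arbitrary, each $\nu_j$ has at most $k$ atoms, and $a=k\ln(n+1)$.*

*Suppose $q(\Pi)\le e^{-a}/2$. With $\tau_j=R_{\nu_j}(1)$ and $x_j=\max\{a,\ln(g_j^\tau/2)\}$,*

$$B(\Pi)\ge\sum_jw_j\Big(1-\sqrt{a/x_j}\Big)^2R_{\nu_j}(x_j).\tag{7}$$

*Consequently, for each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that*

$$\mathcal C_n(\Pi)\le(1+\eta)B(\Pi)+C_\eta\sum_jw_jR_{\nu_j}\Big(a+\ln\frac1\delta\Big).\tag{8}$$

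The remainder in (8) does not involve the densities, and it has fast rates. Any finite profile meets the condition on $q(\Pi)$ once $a+\ln2$ is added to its log-densities. In case 2, and in Theorem 8, this shift is two bits.

**Interpolating posteriors.** When $f$ is one minus a loss, zero training loss means $\hat\mu_\theta=1$.

**Theorem 10.** *With probability at least $1-\delta$, for all $n$ and all $P$ such that $\hat\mu_\theta=1$ $P$-almost surely,*

$$\int\Delta_n\,dP\le1-\exp\bigg(-\frac{D_{n/(n+1)}(P,P_0)+\ln(1/\delta)}n\bigg).$$

*No valid bound is smaller at any finite interpolating profile with all $g_j\ge1$.*

Catoni (2007, Theorem 1.2.8) gives this inequality for fixed $n$ with $D_{\rm KL}$. By Jensen's inequality, $D_{n/(n+1)}<D_{\rm KL}$ unless $g$ is $P$-almost surely constant.

## 6 Conclusions

The ZCP gain extends to fast rates when each parameter's density ratio is paired with its own confidence radius before averaging. The resulting inequality improves (1) everywhere and is optimal in the senses of Section 5.2.

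Our lower bounds do not cover methods that use more than the profile, such as correlations between parameters. Theorems 8 and 9 also require some unused prior mass. Finally, Theorems 8 and 10 determine the dependence on $\delta$, but Theorem 9 leaves it in the remainder. Its exact form for general profiles remains open.

## 7 Proof of Theorem 5: the tilted inequality

**Proof of Lemma 1.** For fixed $n$, the inequality of Ming et al. gives $\mathbb P\{\psi_n(\theta)\ge x\}\le e^{-x}$. Since $\phi$ is nondecreasing,

$$\mathbb E\phi(\psi_n(\theta))\le\int_3^\infty x^{-2}\,dx=\frac13.$$

Fubini's theorem and Markov's inequality finish this case.

For the time-uniform version, define

$$M_n(\theta)=\int_0^1W_n(\theta,\beta)\frac{d\beta}{\beta\ln^2(e/\beta)}.$$

The mixing density integrates to one, so $\int M_n\,dP_0$ is a nonnegative martingale starting at 1.

Fix $\theta$ with $\psi=\psi_n(\theta)\ge3$. Let $\beta^*$ attain the maximum and set $\beta'=\max\{\beta^*,1/(2n)\}$. If $\beta'>\beta^*$, then

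$$1-\beta'+\beta'E_i\ge\Big(1-\frac1{2n}\Big)(1-\beta^*+\beta^*E_i).$$

So in all cases $W_n(\theta,\beta')\ge e^\psi/2$. The wealth is log-concave in $\beta$ and equals 1 at $\beta=0$. Hence $W_n(\theta,t\beta')\ge e^{t\psi}/2$ for $t\in[0,1]$. Restricting the mixture to $[\beta'/2,\beta']$ yields

$$\ln^2(4en)\,M_n(\theta)\ge\frac12\int_{1/2}^1e^{t\psi}\,dt=\frac{e^\psi(1-e^{-\psi/2})}{2\psi}\ge\frac{e^\psi}{\psi^2}.$$

Thus $\phi(\psi_n)\le\ln^2(4en)M_n$ for every $\theta$, and Ville's inequality applies. ∎

**Proof of Theorem 5.** Work on the event of Lemma 1. Fix $P$, $s$ and $\theta$, and write $\psi=\psi_n(\theta)$ and $\ell=\Lambda(h_ngR_\theta(1)/s)$. We claim that

$$g(\theta)\big(R_\theta(\psi)-R_\theta(\ell)\big)\le\frac{s\,\phi(\psi)}{h_n}.\tag{9}$$

This is immediate if $\psi\le\ell$. Otherwise put $t=\psi-\ell>0$. Concavity and $\ell\ge3$ give $R_\theta(\psi)-R_\theta(\ell)\le tR_\theta(1)$. Also,

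$$\frac{\phi(\psi)}{\phi(\ell)}\ge\frac{e^t}{(1+t/3)^2}\ge t,$$

because $te^{-t}(1+t/3)^2$ is largest at $t=\sqrt3$, where it is below $0.77$. Since $\phi(\ell)\ge h_ngR_\theta(1)/s$, we obtain (9).

Integrate (9) against $P_0$, and use Lemma 1 and $\Delta_n\le R_\theta(\psi_n)$. This proves (6). Taking $s=\bar\tau$ gives the bound $\mathcal C_n(P)$. If $\bar\tau=0$, then $R_\theta\equiv0$ $P$-almost surely, and we let $s\downarrow0$. ∎

## A Proofs of the optimality results

### A.1 Realizing a profile

All lower bounds use one construction. Each loss depends on a variable $z$ shared by all parameters and on a variable $v$ private to the parameter.

**Lemma 11.** *Let $w_j,g_j,q_j$ be as in Section 5.2, and let $u_j\in(0,1]$ satisfy $\sum_jq_j/u_j\le1$. Let $F_j:[0,1]^2\to[0,1]$ be Borel with integral $m_j$. Let $T_j,A\subseteq[0,1]^n$ be Borel with $\mathrm{Leb}(A)>\delta$. Suppose that*

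$$p_j(z):=\mathrm{Leb}\{v\in[0,1]^n:(F_j(z_i,v_i))_{i\le n}\in T_j\}\ge u_j\qquad\text{for all }z\in A\text{ and all }j.$$

*For every $\varepsilon>0$ there are a learning problem and a posterior with the following property. With probability greater than $\delta$, there are disjoint sets $\Theta_j$ such that $P(\Theta_j)=w_j$, on $\Theta_j$ we have $g=g_j$ and $(f(\theta,X_i))_{i\le n}\in T_j$, and*

$$\int\mu_\theta\,dP\le\sum_jw_jm_j+\varepsilon.$$

*Proof.* Let $X_i=(I_i,Z_i)$ be uniform on $\{1,\dots,N\}\times[0,1]$. A parameter is a triple $\theta=(j,v,t)$ with $j\in\{0,\dots,J\}$, $v\in[0,1]^N$ and $t\in[0,1]$. Under $P_0$ the components are independent, and $v$ and $t$ are uniform. Each $j\ge1$ has probability $q_j/u_j$, and $j=0$ takes the rest. Set $F_0=0$ and

$$f\big((j,v,t),(i,z)\big)=F_j(z,v_i).$$

Let $\mathcal E$ be the event that $I_1,\dots,I_n$ are distinct and $Z\in A$. Its probability is at least $(1-n^2/N)\,\mathrm{Leb}(A)$, which exceeds $\delta$ for large $N$. On $\mathcal E$, define

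$$\Theta_j=\big\{(j,v,t):\ (F_j(Z_i,v_{I_i}))_{i\le n}\in T_j,\ \ t\le u_j/p_j(Z)\big\}.$$

Then $P_0(\Theta_j)=q_j$, so $g=\sum_jg_j\mathbf 1_{\Theta_j}$ is a probability density. Off $\mathcal E$, take $g=1$. This density is jointly measurable in the sample and the parameter.

Conditionally on $\Theta_j$, the $N-n$ unobserved coordinates of $v$ are still uniform. Since $\mu_\theta=N^{-1}\sum_{i\le N}\int F_j(z,v_i)\,dz$, its conditional mean is at most $m_j+n/N$. Take $N\ge n/\varepsilon$. ∎

A valid bound must hold on at least one sample in $\mathcal E$, because $\mathbb P(\mathcal E)>\delta$. We also use the median inequality $\mathbb P\{\mathrm{Bin}(n,k/n)\ge k\}\ge1/2$ for integers $0\le k\le n$ (Kaas and Buhrman, 1980).

### A.2 Proof of Theorem 8

Let $T_j$ consist of the vectors with standard deviation at most $\sigma_j$ and mean at least $m_j+d_j$. Whenever Lemma 11 applies to these sets, letting $\varepsilon\to0$ shows that every variance bound satisfies

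$$B(\Pi)\ge\sum_jw_jd_j.\tag{10}$$

**Part (a).** Put

$$y_0=\ln\frac1{2\delta}\ge\ln10,\qquad y_j=\max\{y_0,\ln(g_j^\tau/2)\},\qquad r_j=\min\{1,y_j/n\}.$$

Call $j$ *shared* if $y_j=y_0$. For shared $j$, the function $F_j$ will depend only on $z$, and $u_j=1$. For other $j$ it will depend only on $v$, and $u_j=e^{-y_j}$. Since $\sum_jq_jg_j^\tau=1$, we have $\sum_jq_j/u_j\le q(\Pi)+1/2\le1$.

*First construction.* Let $F_j$ be the indicator of $[0,e^{-y_j/n}]$, and let $A=[0,e^{-y_0/n}]^n$, which has measure $2\delta$. For $z\in A$, all $n$ losses equal 1 with probability $u_j$. By (10),

$$B(\Pi)\ge\sum_jw_j(1-e^{-y_j/n})\ge\frac12\sum_jw_jr_j\ge\frac1{2n}.\tag{11}$$

*Second construction.* Let $y\ge\ln10$ and $d=\frac14\sqrt{\min\{1,y/n\}}$. We claim that $n$ fair signs have average at least $2d-2/n$ with probability at least $e^{-y}$. It suffices to bound $\pi=\mathbb P\{\mathrm{Bin}(n,1/2)\ge k\}$ for $k=\lfloor n(1/2+d)\rfloor$. If $k\le n/2$, then $\pi\ge1/2$. Otherwise, the Cauchy–Schwarz inequality gives

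$$\tfrac14\le\mathbb P\{\mathrm{Bin}(n,k/n)\ge k\}^2\le\pi(1+4d^2)^n\le\pi e^{y/4}.$$

Since $e^{3y/4}\ge4$, the claim follows.

Let $F_j=1/2\pm\sigma_j$ according to a fair sign determined by its argument. Let $A$ be the event of the claim for $y=y_0$. Then (10) and (11) give

$$\frac12\sum_jw_j\sigma_j\sqrt{r_j}\le B(\Pi)+\frac1n\le3B(\Pi).$$

*Comparison.* Set $G_j=\min\{1,\sigma_j\sqrt{y_j/n}+y_j/n\}$. Since $G_j\le\sigma_j\sqrt{r_j}+r_j$, the two constructions give $\sum_jw_jG_j\le8B(\Pi)$. Both $g_j^\tau$ and $1/\delta$ are at most $2e^{y_j}$, so (2) gives

$$\ell_j\le4y_j+2\ln(8.8/3)\le5y_j.$$

Also $\tau_j\le2G_j$. Hence $\mathcal B_n(\Pi)\le7\sum_jw_jG_j\le56B(\Pi)$.

**Part (b).** As $n\to\infty$, we have $g_j^\tau\to\tilde g_j:=g_j\sigma_j/\bar\sigma$. Since $\sqrt{\Lambda(y)}\le\sqrt{\ln_+y}+C$,

$$\sqrt n\,\mathcal B_n(\Pi)\to\sqrt2\,\bar\sigma+\sum_jw_j\sigma_j\sqrt{2\Lambda(\tilde g_j/(3\delta))}\le S+C\bar\sigma.$$

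For the lower bound, take $1/u_j=\max\{2,\tilde g_j/2\}$, so that $\sum_jq_j/u_j\le2q(\Pi)+1/2\le1$. Let $\zeta(u)$ be the upper $u$-quantile of the standard normal law, and set

$$\omega_j=\sqrt{\zeta(\delta)^2+\zeta(u_j)^2},\qquad c_j=\zeta(\delta)/\omega_j.$$

Use $F_j(z,v)=1/2+\sigma_j\epsilon(z)\xi_j(v)$, where $\epsilon$ is a fair sign and $\xi_j$ is a sign with mean $c_j$. Then $m_j=1/2$.

Fix $\eta>0$. For large $n$, the set $A=\{z:\sum_i\epsilon(z_i)\ge(\zeta(\delta)-\eta)\sqrt n\}$ has measure greater than $\delta$. By the Berry–Esseen theorem, for large $n$ and uniformly in $z$,

$$\sum_i\epsilon(z_i)\big(\xi_j(v_i)-c_j\big)\ge\Big(\sqrt{1-c_j^2}\,\zeta(u_j)-\eta\Big)\sqrt n$$

with probability at least $u_j$ over $v$. This is trivial when $c_j=1$. On both events, $\sum_i\epsilon(z_i)\xi_j(v_i)\ge(\omega_j-2\eta)\sqrt n$. Applying (10) and letting $\eta\to0$,

$$\liminf_n\sqrt n\,B_n(\Pi)\ge\sum_jw_j\sigma_j\omega_j\ge S-C\bar\sigma.$$

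The last step uses $\zeta(u)\ge\sqrt{2\ln(1/u)}-C$ for $u\le1/2$. ∎

### A.3 Proof of Theorem 9

The next lemma is a form of reverse hypercontractivity (Mossel et al., 2013). Its use for lower bounds follows Liu, van Handel and Verdú (2020). We include a direct proof.

**Lemma 12.** *Let $\nu$ be finitely supported, $D_{\rm KL}(\nu,\rho)<\infty$, $\gamma\in(0,1]$ and $\rho_\gamma=\gamma\nu+(1-\gamma)\rho$. For every Borel set $T$,*

$$\rho_\gamma^{\otimes n}(T)\ge\nu^{\otimes n}(T)^{1/\gamma}e^{-nD_{\rm KL}(\nu,\rho)}.$$

*Proof.* The case $\gamma=1$ is trivial. Otherwise put $\kappa=\gamma/(1-\gamma)$ and $r_\gamma=\gamma+(1-\gamma)r$. For $r>0$,

$$r_\gamma^{-\kappa}\le1-\kappa\ln r+\kappa\gamma(r-1).\tag{12}$$

Indeed, equality holds at $r=1$, and the derivative of the right side minus the left side is

$$\kappa\big[\gamma-1/r+(1-\gamma)r_\gamma^{-1/(1-\gamma)}\big].$$

For $r<1$ this is nonpositive, because $r_\gamma\ge r^{1-\gamma}$. For $r>1$ it is nonnegative, because $r_\gamma\le r$ and Bernoulli's inequality gives $(1/r)^{1/(1-\gamma)}\ge1+(1/r-1)/(1-\gamma)$.

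Apply (12) to $r(y)=\rho(\{y\})/\nu(\{y\})$ on the support of $\nu$. Since $\int r\,d\nu\le1$, we get $\int r_\gamma^{-\kappa}d\nu\le e^{\kappa D_{\rm KL}(\nu,\rho)}$. With $U=\prod_ir_\gamma(y_i)$, Hölder's inequality yields

$$\nu^{\otimes n}(T)\le\Big(\int_TU\,d\nu^{\otimes n}\Big)^\gamma\Big(\int U^{-\kappa}d\nu^{\otimes n}\Big)^{1-\gamma}\le\rho_\gamma^{\otimes n}(T)^\gamma e^{\gamma nD_{\rm KL}(\nu,\rho)}.\qquad∎$$

**Choosing the sets.** In cases 1 and 2, let $T_j$ contain the vectors whose empirical distribution stochastically dominates $\nu_j$. In case 3, require the empirical distribution to equal $\nu_j$. In each case $\nu_j^{\otimes n}(T_j)\ge e^{-a}$:

1. List the $n$ points of $\nu_j$ in decreasing order and sample $n$ uniform indices. Domination holds if the $i$-th smallest index is at most $i$ for every $i$. Such sequences are the parking functions, of which there are $(n+1)^{n-1}$ (Konheim and Weiss, 1966). Their probability is at least $1/n$.
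2. This is the binomial median inequality.
3. The type class of $\nu_j$ has $\nu_j^{\otimes n}$-probability at least $(n+1)^{-k}$ (Cover and Thomas, 2006, Theorem 11.1.4).

**Proof of (7).** Let $\gamma_j=\sqrt{a/x_j}$. By (4), some $\rho_j$ attains $R_{\nu_j}((1-\gamma_j)x_j)$. Let $F_j$ depend only on $v$ and have law $\gamma_j\nu_j+(1-\gamma_j)\rho_j$. By concavity of the radius,

$$m(\nu_j)-m_j=(1-\gamma_j)R_{\nu_j}\big((1-\gamma_j)x_j\big)\ge(1-\gamma_j)^2R_{\nu_j}(x_j).$$

By Lemma 12, $p_j\ge e^{-a/\gamma_j-(1-\gamma_j)x_j}=e^{-x_j}=:u_j$. Moreover,

$$\sum_jq_j/u_j\le e^aq(\Pi)+\tfrac12\sum_jq_jg_j^\tau\le1.$$

Apply Lemma 11 with $A=[0,1]^n$. In case 3 the realized profile is $\Pi$. In cases 1 and 2 its certified value is at least that of $\Pi$. Validity therefore gives

$$\sum_jw_jm(\nu_j)-B(\Pi)\le\sum_jw_jm_j+\varepsilon.$$

Letting $\varepsilon\to0$ proves (7).

**Proof of (8).** Put $b=a+\ln(1/\delta)\ge\ln2$, so that $\ell_j\le\Lambda(e^{x_j+b})$. Since $\Lambda(e^y)/y\to1$, there is a $K$ depending only on $\eta$ such that $x_j\ge Kb$ implies

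$$x_j\le\Lambda(e^{x_j+b})\le(1+\eta)(1-\gamma_j)^2x_j.$$

As $R_\nu(x)/x$ is nonincreasing, such $j$ satisfy $R_{\nu_j}(\ell_j)\le(1+\eta)(1-\gamma_j)^2R_{\nu_j}(x_j)$.

If $x_j<Kb$, then (2) gives $\ell_j\le(2K+5)b$, so $R_{\nu_j}(\ell_j)\le(2K+5)R_{\nu_j}(b)$. Finally, $R_{\nu_j}(1)\le R_{\nu_j}(b)/\ln2$. Summing with weights $w_j$ and using (7) proves (8). ∎

### A.4 Proof of Theorem 10

Let $\alpha=n/(n+1)$, so that $n(1-\alpha)=\alpha$. By Ville's inequality, with probability at least $1-\delta$, we have $\int W_n(\theta,1)\,dP_0\le1/\delta$ for all $n$. For an interpolating posterior, $W_n(\theta,1)=\mu_\theta^{-n}$ almost everywhere on $\{g>0\}$. Hölder's inequality gives

$$e^{-(1-\alpha)D_\alpha}=\int_{g>0}(g\mu_\theta)^\alpha(\mu_\theta^{-n})^{1-\alpha}\,dP_0\le\Big(\int\mu_\theta\,dP\Big)^\alpha\delta^{-(1-\alpha)}.$$

Hence $\int\mu_\theta\,dP\ge\delta^{1/n}e^{-D_\alpha/n}$, which is the upper bound.

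For the converse, let $Q=\sum_jq_jg_j^\alpha\le1$ and $u_j=Q/g_j^\alpha\le1$. Then $\sum_jq_j/u_j=1$. For $\delta'\in(\delta,1)$, apply Lemma 11 with

$$F_j(z,v)=\mathbf 1\{z^n\le\delta'\}\,\mathbf 1\{v^n\le u_j\},\qquad A=[0,(\delta')^{1/n}]^n,\qquad T_j=\{(1,\dots,1)\}.$$

The realized profile is exactly $\Pi$. Since $1-\alpha/n=\alpha$,

$$\sum_jw_jm_j=(\delta')^{1/n}Q^{1+1/n}=(\delta')^{1/n}e^{-D_\alpha/n}.$$

Thus every valid bound satisfies $B(\Pi)\ge1-(\delta')^{1/n}e^{-D_\alpha/n}-\varepsilon$. Let $\varepsilon\downarrow0$ and $\delta'\downarrow\delta$. ∎

## B Other omitted proofs

### B.1 Proof of Lemma 2

Monotonicity, $R_\nu(0)=0$ and $R_\nu\le1$ are immediate. Concavity follows from convexity of $D_{\rm KL}(\nu,\cdot)$. Pinsker's inequality gives $R_\nu(x)\le\sqrt{x/(2n)}$.

Let $\rho$ be feasible and put $d=m(\nu)-m(\rho)$. For $\lambda\in(0,1)$ and $z\ge-\lambda$, we have $\ln(1+z)\ge z-z^2/(2(1-\lambda))$. The Donsker–Varadhan inequality then gives

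$$\frac xn\ge\int\ln\big(1+\lambda(y-m(\nu))\big)\,d\nu(y)-\ln(1-\lambda d)\ge\lambda d-\frac{\lambda^2\sigma^2}{2(1-\lambda)}.$$

With $t=\lambda/(1-\lambda)$, this reads $d\le x/n+x/(nt)+t\sigma^2/2$. Taking the infimum over $t>0$ gives the variance bound.

The last claim is trivial if $\mu_\theta=0$. Otherwise let $\beta^*$ attain $\psi_n(\theta)$, and set $p_i=1/(n(1-\beta^*+\beta^*E_i))$. First-order optimality gives $\sum_ip_i(1-\beta+\beta E_i)\le1$ for all $\beta\in[0,1]$. Taking $\beta=0$ and $\beta=1$ yields $\sum_ip_i\le1$ and $\sum_ip_iy_i\le\mu_\theta$. Since $\sum_i\ln(np_i)=-\psi_n(\theta)$, the claim follows from (4). ∎

### B.2 Proof of Proposition 3

Since $1/n\le\tau_\theta\le2/\sqrt n$, we have $g^\tau\le2\sqrt n\,g$. By (2), $\ell_\theta\le CL+2\ln(g)\mathbf 1\{g>2\}$. For $g\ge2$, both $g\le2(g-1)$ and $g\ln g\le4(g\ln g-g+1)$ hold. Therefore

$$P\{g>2\}\le2D_{\rm TV},\qquad\int_{g>2}\hat\sigma_\theta^2\,dP\le2V_+,\qquad\int_{g>2}\ln g\,dP\le4D_{\rm KL}.$$

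Using the Cauchy–Schwarz inequality for the first integral below, we obtain

$$\int_{g>2}\hat\sigma_\theta\sqrt{\ln g}\,dP\le\sqrt{8V_+D_{\rm KL}},\qquad\int_{g>2}\min\Big\{1,\frac{\ln g}n\Big\}dP\le4\min\Big\{D_{\rm TV},\frac{D_{\rm KL}}n\Big\}.$$

Subadditivity of $\sqrt{\cdot}$ and of $\min\{1,\cdot\}$ completes the proof. ∎

### B.3 Proof of Proposition 4

(a) With $t$ as in (5), Markov's inequality applied to $g^{\alpha-1}$ gives $P\{\ln g>t+y\}\le n^{-\alpha}e^{-(\alpha-1)y}$. Hence $\int(\ln g-t)_+\,dP\le n^{-\alpha}/(\alpha-1)\le1$. For $g\ge2$ and $c^2\ge3$, we have $g^2\le1+c^2(g-1)^2$, so

$$g\sqrt{\ln g}\le\sqrt2\,(g-1)\sqrt{\ln(1+c^2(g-1)^2)}.$$

Integrating $\ln g\le\ln2+\sqrt{t\ln_+g}\,\mathbf 1\{g\ge2\}+(\ln g-t)_+$ against $P$ yields

$$D_{\rm KL}\le2+\sqrt{2t}\,D_{\rm ZCP}\le2\,\mathrm{Comp}_n(\alpha).$$

(b) Let $p=n^{-2/3}$. Apply Lemma 11 with $0.99$ in place of $\delta$, $A=[0,1]^n$, $T_j=\{(1,\dots,1)\}$, $\varepsilon=p/6$, and

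$$(w_1,g_1,u_1)=(p,2^n,2^{-n}),\quad F_1=\mathbf 1\{v\le\tfrac12\},\qquad(w_2,g_2,u_2)=(1-p,1,1),\quad F_2=1.$$

Here $\sum_jq_j/u_j=1$. The resulting posterior has $D_{\rm KL}=pn\ln2$, $D_{\rm TV}\le p$ and $\int\Delta_n\,dP\ge p/3$. ∎

### B.4 Proof of Corollary 6

The first claim is (6) with $s=1/\sqrt{2n}$ and $R_\theta(x)\le\sqrt{x/(2n)}$.

For the second, $h_n=\ln^2(4en)/(2\delta)$ satisfies $2.2h_n\le2.2^2\sqrt{en}/\delta\le8\sqrt n/\delta$. Put $H=\ln(2\sqrt n/\delta)\ge\ln4$ and $H'=H+\ln4$. Then (2) gives $\Lambda(h_ng)/2\le H'+\ln_+g$. Also $\sqrt{H'}\le\sqrt H+0.49$.

For $g>1$, the difference $d=\sqrt{H'+\ln g}-\sqrt{H'}$ is at most $\sqrt{\ln g}$ and at most $(g-1)/(2\sqrt{H'})$. Hence

$$gd=(g-1)d+d\le(g-1)\sqrt{\ln g}+0.31(g-1).$$

Let $c^2=2n/\delta^2\ge8$. If $g\ge9/7$, then $\ln g\le\frac12\ln(1+c^2(g-1)^2)$. If $1<g<9/7$, then $(g-1)\sqrt{\ln g}\le0.15$. Integrating against $P_0$ and using $D_{\rm TV}\le1$,

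$$\frac{1+\int\sqrt{\Lambda(h_ng)}\,dP}{\sqrt2}\le\frac{D_{\rm ZCP}(P,P_0;c)}{\sqrt2}+\sqrt H+0.71+0.49+0.31+0.15.$$

The constants sum to less than $1.7$. Dividing by $\sqrt n$ completes the proof. ∎
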